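# Near-optimal image denoising with generalized Gaussian mixture patch priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture models of image patches are trained by likelihood but judged by restoration error. We prove that the first quantity controls the second, with no model assumption on the images. Consider a mixture of $K$ components on patches of $P$ pixels, whose log-likelihood is $\Delta$ nats per pixel below that of the true image distribution. Classify each noisy patch, shrink it and average the results. For Gaussian mixtures, the mean square error exceeds that of the best whole-image denoiser by at most $18\sigma^2(\Delta+P^{-1}\log K)$, at every noise level $\sigma$. Both terms are necessary. For generalized Gaussian mixtures of arbitrary shapes, scales and bases, the same bound holds up to an absolute constant and a logarithmic factor, provided that the shrinkage is obtained by differentiating the discrepancy function. The mixture may also be learned on the single noisy image. In contrast, the global minimizer of the Expected Patch Log-Likelihood (EPLL) energy obeys no such bound, and it can deteriorate when the prior becomes exact. We give a corrected energy that is strictly convex and whose minimizer is near-optimal.

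**Key words.** Patch priors, Mixture models, Generalized Gaussian distribution, Image denoising, Oracle inequalities.

**AMS subject classifications.** 68U10, 62H35, 62C12, 94A08

## 1. Introduction

Restoring a degraded image requires prior knowledge about clean images. Because whole images are hard to model, many methods model small patches. In the EPLL framework of Zoran and Weiss [24], and in the related methods [19, 23], the patch prior is a Gaussian mixture model (GMM) fitted by likelihood. Zoran and Weiss asked whether priors of higher likelihood restore images better, and found experimentally that they do.

Deledalle, Parameswaran and Nguyen [6] tested this principle with a generalized Gaussian mixture model (GGMM). They denoise a patch in two steps. A *classification* step selects a component by means of a discrepancy function, and a *shrinkage* step computes the maximum a posteriori (MAP) estimate under that component. Their GGMM had a higher likelihood than the GMM on every validation image, yet its denoising gains were small and sometimes negative. They postulated that the better prior may improve the global solution of the non-convex EPLL problem, and that the optimizer fails to exploit this.

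Existing theory does not settle what likelihood guarantees here. Verdú's formula [20] equates relative entropy with the excess risk of the posterior mean *integrated* over all noise levels. Bounds at one noise level in terms of the Hellinger distance [4, 11, 15] concern a fixed dimension and a small total distance. The general bound of [7] also uses a total divergence. For finite alphabets, [22] obtains a bound of order $\sqrt{(l+1)\Delta}$ for filters with lookahead $l$. Aggregation based on unbiased risk estimates matches the best of $K$ affine estimators up to $O(\sigma^2\log K)$ [2, 5], but these results cover neither likelihood classification nor non-linear shrinkage. On the imaging side, [8] shows how to sample the EPLL posterior, and [12] estimates the limits of patch denoising empirically.

**Contributions.** Let $\Delta$ be the log-likelihood per pixel that the patch prior loses against the true image distribution, and let $\delta=\Delta+P^{-1}\log K$. Our main result, Theorem 3.1, states that classification, shrinkage and averaging achieve

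$$
\text{MSE}\;\le\;\text{optimal whole-image MSE}\;+\;
\begin{cases}
18\,\sigma^2\delta & \text{for a GMM},\\
C\sigma^2\delta\log^3(e+1/\delta) & \text{for a GGMM}.
\end{cases}
$$

The constant $C$ is absolute. The images need not be stationary or follow the model, and the components need not be separated or well conditioned. To our knowledge, this is the first such guarantee for these denoisers.

The theorem requires the MAP shrinkage to be replaced by the posterior mean of the selected component. The two coincide for a GMM but not for a GGMM. Proposition 5.1 shows that the replacement is necessary, and that the postulate of [6] is false as a general principle. Theorem 5.2 then gives a convex energy whose global solution is controlled by the likelihood. Corollary 3.2 gives a guarantee for learning the GGMM on the noisy image, another problem raised in [6].

**Potential impacts beyond patch denoising.** The main technical result, Theorem 4.3, concerns any two product measures, in unrelated orthonormal bases, observed in Gaussian noise. It says that their denoisers can disagree only where their likelihoods tell them apart. It applies to selection by marginal likelihood among sparse, heavy-tailed or log-concave priors, in any dimension.

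**Organization.** Section 2 fixes the setting and Section 3 states the risk bounds. Sections 4 and 5 analyze classification and shrinkage, and Section 6 gives lower bounds. All proofs are in the appendices.

## 2. Background

### 2.1. Restoration with patch priors

Let $u\in\mathbb R^N$ be a random image with finite second moment and finite differential entropy $h(u)$. We observe $v$, the sum of $u$ and independent white Gaussian noise of variance $\sigma^2$. The best denoiser is $u^\star=\mathbb E[u\mid v]$. The *excess risk* of an estimator $\hat u$ is

$$
\mathcal E(\hat u)=\tfrac1N\mathbb E|\hat u-u|^2-\tfrac1N\mathbb E|u^\star-u|^2=\tfrac1N\mathbb E|\hat u-u^\star|^2 .
$$

The operators $\mathcal P_i$ extract patches of $P$ pixels. We assume that each pixel lies in exactly $\omega$ patches, so there are $\omega N/P$ patches. Taking all patches with periodic boundaries gives $\omega=P$, and a tiling gives $\omega=1$. Given a patch density $q$, EPLL seeks to minimize over images $a\in\mathbb R^N$ the energy

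$$
\frac{\omega}{2\sigma^2}|a-v|^2-\sum_i\log q(\mathcal P_i a). \tag{2.1}
$$

We assume that each $\log q(\mathcal P_iu)$ is integrable, and define the *likelihood gap*

$$
\Delta=\Delta(q)=\frac1{\omega N}\sum_i\mathbb E\big[-\log q(\mathcal P_iu)\big]-\frac{h(u)}N. \tag{2.2}
$$

The first term is the usual validation loss per pixel, and the second does not depend on $q$. The gap is non-negative by (D.1) below. It includes both the misfit of $q$ and the dependence between patches that $q$ ignores.

We write $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|$ is the Hilbert–Schmidt norm of a matrix or tensor. The letter $C$ denotes absolute constants.

### 2.2. Patch denoising with mixture priors

Let $q=\sum_{k=1}^Kw_kq_k$ with $w_k>0$. A component is *separable* if it is a product of arbitrary one-dimensional laws in some orthonormal basis, which may depend on $k$. It is *admissible* if it is separable or log-concave.

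The GGMM components of [6] are separable, with marginals proportional to $\exp(-|x/\lambda_\nu|^\nu)$. We allow all shapes $\nu>0$, all scales and all means. If a model describes patches with their average removed, we complete it with a density for that average.

For a noisy patch $y$, define

$$
p_k=q_k*\mathcal N(0,\sigma^2\mathrm{Id}),\qquad f_k=-\log p_k,\qquad \pi_k(y)=\frac{w_kp_k(y)}{\sum_lw_lp_l(y)}.
$$

For a GGMM, $f_k$ is the sum over coordinates of the discrepancy functions $f^\nu_{\sigma,\lambda}$ of [6]. Classification selects an index $k^\star(y)$ that maximizes $\pi_k(y)$. For shrinkage we use

$$
s_k(y)=y-\sigma^2\nabla f_k(y), \tag{2.3}
$$

which by Tweedie's formula is the posterior mean under $q_k$. For a Gaussian component this is Wiener shrinkage. For a generalized Gaussian component it applies $x\mapsto x-\sigma^2(f^\nu_{\sigma,\lambda})'(x)$ to each coefficient.

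With $y_i=\mathcal P_iv$, we study

$$
\hat u_{\rm hard}=\frac1\omega\sum_i\mathcal P_i^t\,s_{k^\star(y_i)}(y_i),\qquad
\hat u_{\rm soft}=\frac1\omega\sum_i\mathcal P_i^t\sum_k\pi_k(y_i)s_k(y_i). \tag{2.4}
$$

For a GMM, $\hat u_{\rm hard}$ averages the patch estimates of the first EPLL iteration, and the soft patch estimates are those used in [19]. For a GGMM, both need $O(KP^2)$ operations and $O(KP)$ evaluations of scalar functions per patch.

## 3. Risk bounds for mixture patch priors

### 3.1. Denoising with a given prior

Set

$$
\delta=\Delta+\frac{\log K}{P},\qquad \Phi(\delta)=\delta\log^3(e+1/\delta),\qquad\Phi(0)=0 .
$$

**Theorem 3.1.** *Let $\sigma>0$, and let $\hat u$ be either estimator in (2.4).*

1. *If all components are Gaussian, then $\mathcal E(\hat u)\le18\,\sigma^2\delta$.*
2. *If all components are admissible, in particular if $q$ is a GGMM, then $\mathcal E(\hat u)\le C\sigma^2\Phi(\delta)$.*

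The proof is in Appendix D and rests on Section 4.

The comparison is with $u^\star$, so it includes non-local methods and neural networks of any size. If some method improves the MSE of the GMM denoiser by $\epsilon\sigma^2$, then the GMM must be losing at least $\epsilon/18-P^{-1}\log K$ nats per pixel.

**Remark.** The assumption $h(u)>-\infty$ can be removed. Split the noise into two independent halves, add one half to $u$, and convolve $q$ with $\mathcal N(0,\frac{\sigma^2}2\mathrm{Id})$. This preserves Gaussianity and admissibility. In the new problem, $\hat u$ and $u^\star$ become $(v+\hat u)/2$ and $(v+u^\star)/2$. Theorem 3.1 therefore holds for every square-integrable $u$, with doubled constants and with the gap computed in the new problem.

### 3.2. Learning on the noisy image and other degradations

Since the constants do not depend on the dimension, the analysis also applies to the whole image viewed as one patch. In the next two statements the patches form a tiling.

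**Corollary 3.2.** *Let $\mathcal Q$ be a finite family of GGMMs with $K$ components. Select the one that maximizes the noisy log-likelihood $\sum_i\log\sum_kw_kp_k(y_i)$, and use it to compute $\hat u_{\rm hard}$ on the same image. Then*

$$
\mathcal E(\hat u_{\rm hard})\le C\sigma^2\Phi(\delta'),\qquad
\delta'=\min_{q\in\mathcal Q}\Delta(q)+\frac{\log K}P+\frac{\log|\mathcal Q|}N .
$$

*For a family of GMMs the bound is $45\,\sigma^2\delta'$.*

For example, $\mathcal Q$ may consist of all models that can be stored in $b$ bits. The absence of clean training data then adds at most $b/N$ to $\delta$.

**Corollary 3.3.** *Suppose that $v$ is a noisy observation of $\mathcal Au$, where $\mathcal A:\mathbb R^N\to\mathbb R^n$ is linear and $n\le N$. Model the tiles as independent with law $q$. Select the jointly most probable labels given $v$, and let $\hat u$ be the posterior mean given these labels. For a GMM,*

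$$
\tfrac1N\mathbb E|\mathcal A(\hat u-u^\star)|^2\le18\,\sigma^2\delta .
$$

*For log-concave components, such as those of a GGMM with all $\nu\ge1$, the bound is $C\sigma^2\Phi(\delta)$.*

Both corollaries are proved in Appendix D. They are statistical statements and do not provide a fast algorithm for the selection.

## 4. Classification step: theoretical analysis

In this section $\sigma=1$, and the $q_k$ are probability measures on $\mathbb R^n$, not necessarily with densities. We write $\mathsf E_{k,y}$ and $\mathsf E_y$ for expectation over the clean vector $x$ under the posterior of $q_k$ and of $q$.

Components may overlap heavily, so we cannot expect classification to be correct. The second condition below expresses that its errors are harmless.

**Definition 4.1.** The components are *$(\Lambda,c,\eta)$-compatible* if there are functions $R_k\ge0$ such that, for all $k,l$ and all $t,y\in\mathbb R^n$,

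$$
\log\mathsf E_{k,y}\,e^{\langle t,\,x-s_k(y)\rangle}\le\tfrac\Lambda2|t|^2+R_k(y), \tag{4.1}
$$

$$
\int\sqrt{p_kp_l}\;\exp\big(c|s_k-s_l|^2+R_k+R_l\big)\le e^\eta . \tag{4.2}
$$

**Theorem 4.2.** *Gaussian components, possibly degenerate, are $(1,\frac1{16},0)$-compatible.*

Appendix A proves this by direct computation. No closed form is available for generalized Gaussians, and for $\nu<1$ the slope of the shrinkage has no bound that is uniform in the scale. The conclusion nevertheless nearly survives.

**Theorem 4.3.** *For every integer $L\ge2$, admissible components are $\big(CL,\ (CL^3)^{-1},\ ne^{-L/2}\big)$-compatible.*

The proof, in Appendix B, moves the two densities in opposite directions along a smoothed version of $s_l-s_k$. This gains the squared length of the vector field and loses a term involving its Jacobian. The field is close to a polynomial of degree $O(L^3)$, whatever the dimension, so the gain absorbs the loss.

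To pass from compatibility to risk, we introduce the Cramér transform of the mixture posterior,

$$
B(z;y)=\sup_{t\in\mathbb R^n}\Big\{\langle t,z\rangle-\log\mathsf E_y\,e^{\langle t,x\rangle}\Big\}\ge0. \tag{4.3}
$$

**Proposition 4.4.** *Let the components be $(\Lambda,c,\eta)$-compatible, and put $\Gamma=2\Lambda+1/c$. Let $x$ be a square-integrable random vector, let $y$ be $x$ plus independent standard Gaussian noise, and let $v$ be a random vector that determines $y$. Put*

$$
x^\star=\mathbb E[x\mid v],\qquad d=D(\mathrm{law}(x)\,\|\,q)+I(x;v\mid y),\qquad d'=d+\log K+\eta .
$$

*Then, for every label $\hat k$ and every vector $z$ that are functions of $v$:*

1. $\mathbb E|s_{\hat k}(y)-x^\star|^2\le\Gamma\Big(d'+\frac12\mathbb E\log\dfrac{\max_l\pi_l(y)}{\pi_{\hat k}(y)}\Big)$;
2. $\mathbb E\big|\sum_l\pi_l(y)s_l(y)-x^\star\big|^2\le\Gamma d'$;
3. $\mathbb E|z-x^\star|^2\le(\Gamma+2\Lambda)\big(d'+\mathbb EB(z;y)\big)$, *and* $\mathbb EB(x^\star;y)\le d$.

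See Appendix C. Summing square roots of likelihood ratios, as we do there, is a classical device from minimum complexity estimation [1].

**Remark.** Suppose that the scalar discrepancies used for classification have error at most $\epsilon$. Then the logarithm in part 1 is at most $2P\epsilon$, and Theorem 3.1 holds with $\delta+\epsilon$ in place of $\delta$.

## 5. Shrinkage step: analysis and convex formulation

### 5.1. Failure of the MAP formulation

MAP estimates are known to reflect their priors poorly [9, 14, 16]. Two elementary examples show that this affects the global solution of (2.1).

**Proposition 5.1.**

1. *Let the pixels be independent Laplacian variables of variance $\lambda^2$, and let $q$ be the exact patch law, so that $\delta=0$. If $\lambda/\sigma$ is small enough, the minimizer of (2.1) has a strictly larger MSE than the minimizer obtained with the prior $\mathcal N(0,\lambda^2\mathrm{Id})$.*
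2. *Let the pixels be independent with law $\mathcal N(0,\lambda^2)$, and let $q=\frac12\mathcal N(0,\lambda^2\mathrm{Id})+\frac12\mathcal N(0,\epsilon^2\mathrm{Id})$, so that $\delta\le2P^{-1}\log2$. Global minimizers $\hat u_\epsilon$ of (2.1) satisfy $\liminf_{\epsilon\to0}\mathcal E(\hat u_\epsilon)\ge\lambda^4/(\lambda^2+\sigma^2)$.*

Appendix E contains the proof. In the first example the problem is convex, and its solution is exactly the MAP shrinkage of [6]. In the second, $\delta$ is small for large $P$, while $\mathcal E/\sigma^2$ can be arbitrarily large. Better optimization of (2.1) repairs neither.

### 5.2. A convex energy

Let $f=-\log\sum_kw_kp_k$ be the discrepancy of the whole mixture. We replace (2.1) by

$$
F(a)=\frac\omega{2\sigma^2}|a-v|^2+\sum_i\phi(\mathcal P_ia),\qquad
\phi(z)=\sup_{t\in\mathbb R^P}\Big\{f(t)-\frac{|t-z|^2}{2\sigma^2}\Big\}. \tag{5.1}
$$

For a single patch, $\phi$ is Gribonval's penalty [9], whose proximal map is the posterior mean. Combining convex local free energies is also a familiar idea in graphical models [21]. The new part of the next statement is the risk bound.

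**Theorem 5.2.** *Let $q$ be a positive density with admissible components. Then $F$ is finite, strictly convex and coercive. For any estimator $\hat u$, put $\epsilon=\frac1{\omega N}\mathbb E[F(\hat u)-\min F]$. Then*

$$
\mathcal E(\hat u)\le C\sigma^2\Phi(\delta+\epsilon).
$$

*For a GMM the bound is $40\,\sigma^2(\delta+\epsilon)$.*

The proof is in Appendix D. The energy keeps the coupling between overlapping patches that characterizes EPLL. It has no spurious local minima, even for shapes $\nu<1$, and approximate minimization is enough.

## 6. Evaluation of the bounds

Neither term of $\delta$ can be removed, and some hypothesis on the components is needed.

**Proposition 6.1.** *The following hold for both estimators in (2.4).*

1. *For every $\Delta>0$ there are an image law and a Gaussian prior with gap $\Delta$ such that $\mathcal E=\sigma^2\Delta/2$.*
2. *Let $0<\epsilon<\alpha$. For all large $P$ there are an image law, with $N=P$ and $\omega=1$, and a GMM with $\Delta\le\epsilon$ and $P^{-1}\log K\le\alpha$, such that $\mathcal E\ge\sigma^2(1-e^{-2\alpha}-\epsilon)$.*
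3. *If arbitrary components are allowed, part 2 holds with $K=2$.*

The examples are constructed in Appendix F. Parts 1 and 2 show that the GMM bound is optimal up to its constant for $\delta\le1$. Part 3 shows that, for unstructured components, a small $\delta$ gives no vanishing bound that is uniform over image laws.

## 7. Conclusions and discussion

For GMM and GGMM patch priors, the likelihood gap and the label cost $P^{-1}\log K$ bound the distance to the best possible denoiser, linearly up to logarithms. A better likelihood improves this guarantee, although it need not order the risks of two given models. The guarantee holds for shrinkage by the derivative of the discrepancy and for the convex energy (5.1). It fails for MAP shrinkage and for the original energy.

The results describe how the error scales, and they do not predict PSNR values. For $K=200$ and $P=64$, the term $18P^{-1}\log K$ is already about $1.5$. We have run no experiments, and we have not analyzed the later iterations of half-quadratic splitting. We do not know the best power of the logarithm in Theorem 3.1. Finally, Corollary 3.3 does not control the error in the null space of $\mathcal A$.

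## Appendix A. Proof of Theorem 4.2

Take $R_k=0$. Each posterior is Gaussian with covariance at most $\mathrm{Id}$, which gives (4.1).

Write the precision matrices of $p_k$ and $p_l$ as $M+H$ and $M-H$. Both are positive definite and at most $\mathrm{Id}$. Hence $M\preceq\mathrm{Id}$, and the eigenvalues $\gamma_j$ of $G=M^{-1/2}HM^{-1/2}$ lie in $(-1,1)$.

Let $y_0$ maximize $p_kp_l$, and put

$$
b=\nabla\log p_l(y_0)=-\nabla\log p_k(y_0),\qquad a=M^{-1/2}b .
$$

The function $\sqrt{p_kp_l}$ is the density of $\mathcal N(y_0,M^{-1})$ multiplied by

$$
\det(\mathrm{Id}-G^2)^{1/4}\exp\big(-\tfrac12a^t(\mathrm{Id}-G^2)^{-1}a\big).
$$

With $\theta=M^{1/2}(y-y_0)$, we have

$$
\tfrac1{16}|s_l(y)-s_k(y)|^2=\tfrac14|b+H(y-y_0)|^2\le\tfrac14|a+G\theta|^2 .
$$

Integrating in an eigenbasis of $G$, we bound the left side of (4.2) by

$$
\prod_j\frac{(1-\gamma_j^2)^{1/4}}{(1-\gamma_j^2/2)^{1/2}}
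\exp\Big(\frac{a_j^2}{4-2\gamma_j^2}-\frac{a_j^2}{2-2\gamma_j^2}\Big).
$$

Each factor is at most $1$, since $1-\gamma^2\le(1-\gamma^2/2)^2$. ∎

## Appendix B. Proof of Theorem 4.3

For any prior with noisy density $p$, the function $\psi(y)=|y|^2/2+\log p(y)$ satisfies

$$
\psi(y+t)-\psi(y)=\log\mathsf E\,e^{\langle t,x\rangle}, \tag{B.1}
$$

where $\mathsf E$ is posterior expectation at $y$. Thus $\psi$ is convex, with the posterior mean as gradient and the posterior covariance as Hessian. We also use the Gibbs variational principle

$$
\log\mathbb E_\gamma e^W=\sup_\mu\{\mathbb E_\mu W-D(\mu\|\gamma)\}. \tag{B.2}
$$

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every admissible $q_k$ and every integer $L\ge2$, there are a function $T\ge0$ and a $C^L$ vector field $\xi$ with symmetric Jacobian such that:*

- (a) $\int p_ke^{T/2}\le\exp(2ne^{-L/2})$ *and* $|\nabla\log p_k-\xi|^2\le4T$;
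- (b) *$\xi$ is $C_0L$-Lipschitz, $\nabla\xi$ is $C_0L^{3/2}$-Lipschitz in Hilbert–Schmidt norm, and* $\|\nabla^L\xi\|^2\le n(C_0L^3)^L$;
- (c) $\log\mathsf E_{k,y}e^{\langle t,x-s_k(y)\rangle}\le C_0L|t|^2+T(y)/24$ *for all $t,y$.*

*Proof for separable components.* It suffices to treat $n=1$. Indeed, in the basis of the component, both $p_k$ and the posterior are products. We can then add the functions $T$ and define $\xi$ coordinatewise, so that all its derivative tensors are diagonal.

Drop the index $k$, and put

$$
Z=y-x,\qquad r(y)=\log\mathsf E_ye^{Z^2/4},\qquad T=r\,\mathbf 1_{\{r>L\}},\qquad \varsigma=(\log p)'=-\mathsf E_yZ .
$$

Jensen's inequality gives $\varsigma^2\le\mathsf E_yZ^2\le4r$. Since $Z$ is unconditionally standard Gaussian, $\int pe^r=\sqrt2$. Therefore $\int pe^{T/2}\le1+\sqrt2e^{-L/2}$, which is the first part of (a).

If $r(y)\le L$, Jensen's inequality gives

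$$
\mathsf E_ye^{Z^2/(4L)}\le e. \tag{B.3}
$$

So $Z$ is sub-Gaussian with norm $O(\sqrt L)$, and (c) follows. If $r(y)>L$, we use $|tZ|\le48t^2+Z^2/192$. It bounds each of $\log\mathsf E_ye^{-tZ}$ and $t\,\mathsf E_yZ$ by $48t^2+r/48$, and (c) follows again.

Let $E=\{r\le L\}$ and $\rho=1/(60\sqrt L)$. The density $p$ is entire, and for complex $t$,

$$
p(y+t)/p(y)=e^{-t^2/2}\,\mathsf E_ye^{-tZ}.
$$

For $y\in E$ and $|t|\le4\rho$, convexity of the exponential and (B.3) give

$$
|\mathsf E_ye^{-tZ}-1|\le\tfrac1{15}\mathsf E_ye^{|Z|/\sqrt L}\le\tfrac1{15}\mathsf E_ye^{1+Z^2/(4L)}\le\tfrac{e^2}{15}<\tfrac12 .
$$

Hence $\log(p(y+t)/p(y))$ is holomorphic on this disc, with modulus at most $2$. Cauchy's estimates yield

$$
|\varsigma^{(j)}|\le2(j+1)!\,\rho^{-j-1}\quad\text{on }E+[-3\rho,3\rho],\qquad j\ge0. \tag{B.4}
$$

We now use a standard cutoff construction [10, §1.4]. Convolve the indicator of $E+[-\rho,\rho]$ with centered uniform densities, two of width $\rho/2$ and $L+1$ of width $\rho/(L+1)$. The result $\chi$ is $C^{L}$ and takes values in $[0,1]$. It equals $1$ on $E$ and vanishes outside $E+[-2\rho,2\rho]$. The derivative of a uniform density of width $a$ is a measure of total variation $2/a$. Placing each derivative on a different factor gives

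$$
|\chi^{(j)}|\le(4/\rho)^j\quad(j\le2),\qquad|\chi^{(j)}|\le\big(2(L+1)/\rho\big)^j\quad(j\le L).
$$

Set $\xi=\chi\varsigma$. Then $|\varsigma-\xi|^2\le4T$, which completes (a). By Leibniz's rule, (B.4), and the inequality $(j+1)!\le(L+1)^j$ for $j\le L$,

$$
|\xi'|\le C\rho^{-2},\qquad|\xi''|\le C\rho^{-3},\qquad|\xi^{(L)}|\le\frac2\rho\Big(\frac{3(L+1)}\rho\Big)^L .
$$

These bounds give (b).

*Proof for log-concave components.* Take $T=0$ and $\xi(y)=s_k(y)-y$, so that (a) is trivial. Every posterior is $1$-strongly log-concave on its affine hull. By the Brascamp–Lieb inequality [3], it satisfies $\mathrm{Var}(\varphi)\le\mathsf E|\nabla\varphi|^2$. Thus $0\preceq\nabla^2\psi\preceq\mathrm{Id}$. This proves (c) by (B.1), and shows that $\xi$ is $1$-Lipschitz.

For higher derivatives we use the classical Appell polynomials of the posterior at $y$,

$$
A_j(x)=\nabla_t^j\exp\big(\langle t,x\rangle-\psi(y+t)+\psi(y)\big)\Big|_{t=0}.
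$$

They have mean zero for $j\ge1$. For a symmetric tensor $M$ with slices $M_a$, they satisfy $\partial_{x_a}\langle A_j,M\rangle=j\langle A_{j-1},M_a\rangle$. Induction with the variance inequality gives $\mathsf E\langle A_j,M\rangle^2\le(j!)^2\|M\|^2$. For a unit vector $\theta$, it follows that

$$
\big\langle\nabla^j\langle\theta,s_k\rangle(y),M\big\rangle=\mathrm{Cov}\big(\langle\theta,x\rangle,\langle A_j,M\rangle\big)\le j!\,\|M\| .
$$

The case $j=2$ and the symmetry of $\nabla^3\psi$ show that $\nabla\xi$ is $2$-Lipschitz. The case $j=L$, summed over an orthonormal basis, gives $\|\nabla^L\xi\|^2\le n(L!)^2$. ∎

*Proof of Theorem 4.3.* Apply Lemma B.1 to each component, and set $R_k=T_k/24$. Then (4.1) holds with $\Lambda=2C_0L$. Fix $k,l$, and put

$$
g=s_l-s_k=\nabla\log(p_l/p_k),\qquad\zeta=\xi_l-\xi_k,\qquad G=\nabla\zeta,\qquad W=\tau^2\|G\|^2-\tfrac\tau8|\zeta|^2 .
$$

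Here $\tau=c_1L^{-3}$ for a small absolute constant $c_1$. In particular we require $\tau\le1/16$ and $2C_0L\tau\le1/2$.

*Step 1: change of variables.* The maps $y\mapsto y\pm\tau\zeta(y)$ are diffeomorphisms of $\mathbb R^n$. Hence

$$
\int p_l(y+\tau\zeta)\det(\mathrm{Id}+\tau G)\,dy=\int p_k(y-\tau\zeta)\det(\mathrm{Id}-\tau G)\,dy=1 .
$$

Convexity of $\psi$ gives $\log p(y+a)\ge\log p(y)+\langle\nabla\log p(y),a\rangle-|a|^2/2$ for both densities. By Cauchy–Schwarz,

$$
\int\sqrt{p_kp_l}\,\exp\Big(\frac\tau2\langle g,\zeta\rangle-\frac{\tau^2}2|\zeta|^2\Big)\det(\mathrm{Id}-\tau^2G^2)^{1/2}\le1 .
$$

The eigenvalues of $\tau G$ lie in $[-\frac12,\frac12]$, so the determinant factor is at least $e^{-\tau^2\|G\|^2}$. By (a),

$$
2\langle g,\zeta\rangle=|g|^2+|\zeta|^2-|g-\zeta|^2\ge|g|^2+|\zeta|^2-8(T_k+T_l).
$$

We obtain

$$
\int\sqrt{p_kp_l}\,\exp\Big(\frac\tau4|g|^2-2\tau(T_k+T_l)-W\Big)\le1. \tag{B.5}
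$$

*Step 2: the Jacobian term.* Fix $x$ and let $\gamma=\mathcal N(x,\mathrm{Id})$. Let $\zeta_m$ be the part of degree $m$ in the Hermite expansion of $\zeta$ under $\gamma$. For $1\le j\le L$,

$$
\mathbb E_\gamma\|\nabla^j\zeta\|^2=\sum_mm(m-1)\cdots(m-j+1)\,\mathbb E_\gamma|\zeta_m|^2 .
$$

Let $J=2eC_0L^3$. For $m>J$ we have $m(m-1)\cdots(m-L+1)\ge m(J/2)^{L-1}$. Splitting the sum at $J$ and using (b) gives

$$
\mathbb E_\gamma\|G\|^2\le J\,\mathbb E_\gamma|\zeta|^2+(2/J)^{L-1}\,4n(C_0L^3)^L=J\,\mathbb E_\gamma|\zeta|^2+2nJe^{-L}.
$$

Let $\mu$ be any law with $D=D(\mu\|\gamma)<\infty$. Talagrand's inequality [18] provides a coupling of $\mu$ and $\gamma$ with mean square distance at most $2D$. The Lipschitz bounds in (b) then give

$$
\mathbb E_\gamma|\zeta|^2\le2\mathbb E_\mu|\zeta|^2+16C_0^2L^2D,\qquad
\mathbb E_\mu\|G\|^2\le2\mathbb E_\gamma\|G\|^2+16C_0^2L^3D .
$$

Combining the last three inequalities,

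$$
\mathbb E_\mu\|G\|^2\le CL^3\,\mathbb E_\mu|\zeta|^2+CL^5D+CnL^3e^{-L}.
$$

For $c_1$ small enough, this implies $\mathbb E_\mu W\le D+ne^{-L}$. By (B.2), $\mathbb E_\gamma e^W\le\exp(ne^{-L})$ for every $x$. Averaging over $x\sim q_k$ and over $x\sim q_l$, and applying Cauchy–Schwarz, we get

$$
\int\sqrt{p_kp_l}\,e^W\le\exp(ne^{-L}). \tag{B.6}
$$

*Step 3: conclusion.* By (a) and Cauchy–Schwarz,

$$
\int\sqrt{p_kp_l}\,e^{(T_k+T_l)/4}\le\exp(2ne^{-L/2}). \tag{B.7}
$$

Apply Hölder's inequality with three equal exponents to (B.5), (B.6) and (B.7). The function $W$ cancels, and $\frac13(\frac14-2\tau)\ge\frac1{24}$. This gives (4.2) with $c=\tau/12$ and $\eta=ne^{-L/2}$. ∎

## Appendix C. Proof of Proposition 4.4

Assume $d<\infty$. Given $(x,v)$, draw an auxiliary label $\kappa$, equal to $k$ with probability $w_k\frac{dq_k}{dq}(x)$. Let $\mathbb P$ be the law of $(\kappa,x,y,v)$. Define a second law $\mathbb Q$ by drawing $(\kappa,x,y)$ from the mixture model, and then drawing $v$ from its true conditional law given $y$ alone.

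The chain rule gives $D(\mathbb P\|\mathbb Q)=d$. Applied in another order, it gives

$$
d=D(\mathbb P_{\kappa,v}\|\mathbb Q_{\kappa,v})+\mathbb E\mathcal D,\qquad\mathcal D=D(\mathbb P_{x\mid\kappa,v}\|\mathbb Q_{x\mid\kappa,y}).
$$

Define

$$
S_k(y)=\log\sum_l\sqrt{\pi_l/\pi_k}\,\exp\big(c|s_l-s_k|^2+R_k+R_l\big)\ge0 .
$$

By (4.2), $\mathbb E_{\mathbb Q}e^{S_\kappa}\le e^\eta\sum_{k,l}\sqrt{w_kw_l}\le Ke^\eta$. Applying (B.2) to the laws of $(\kappa,v)$, we obtain

$$
\mathbb E[\mathcal D+S_\kappa]\le d'. \tag{C.1}
$$

Let $\bar x=\mathbb E[x\mid\kappa,v]$. By (B.2) and (4.1), $\langle t,\bar x-s_\kappa\rangle\le\mathcal D+\frac\Lambda2|t|^2+R_\kappa$ for all $t$. Optimizing over $t$ gives

$$
|\bar x-s_\kappa|^2/(2\Lambda)\le\mathcal D+R_\kappa. \tag{C.2}
$$

Suppose that a function $z$ of $v$ satisfies, for a constant $\beta>0$ and a random variable $V\ge0$,

$$
|z-s_\kappa|^2/\beta\le S_\kappa-R_\kappa+V. \tag{C.3}
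$$

Cauchy–Schwarz and (C.2) then give $|z-\bar x|^2\le(\beta+2\Lambda)(\mathcal D+S_\kappa+V)$. Since $z-x^\star=\mathbb E[z-\bar x\mid v]$, Jensen's inequality and (C.1) yield

$$
\mathbb E|z-x^\star|^2\le(\beta+2\Lambda)(d'+\mathbb EV).
$$

It remains to check (C.3) in each case.

*Part 1.* Keep only the term $l=\hat k$ in $S_\kappa$. This gives (C.3) with $\beta=1/c$ and $V=\frac12\log(\max_l\pi_l/\pi_{\hat k})$.

*Part 2.* Since $\pi_l\le\sqrt{\pi_l/\pi_\kappa}$, Jensen's inequality gives (C.3) with $\beta=1/c$ and $V=0$.

*Part 3.* By (4.1) and the inequality $\langle t,a\rangle\le|t|^2/(4c)+c|a|^2$,

$$
\log\mathsf E_ye^{\langle t,x-s_\kappa\rangle}
\le\frac\Gamma4|t|^2+\log\sum_l\pi_le^{c|s_l-s_\kappa|^2+R_l}
\le\frac\Gamma4|t|^2+S_\kappa-R_\kappa .
$$

Taking $t=2(z-s_\kappa)/\Gamma$ in (4.3) gives (C.3) with $\beta=\Gamma$ and $V=B(z;y)$. Finally, (B.2) gives $B(x^\star;y)\le D(\mathbb P_{x\mid v}\|\mathbb Q_{x\mid y})$, whose expectation is at most $d$ by the chain rule. ∎

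## Appendix D. Proofs of Theorems 3.1 and 5.2 and of the corollaries

Rescaling preserves $\Delta$ and the classes of components, so we take $\sigma=1$. Put $x_i=\mathcal P_iu$, and let $d_i$ be the quantity $d$ of Proposition 4.4 for $(x_i,y_i,v)$. Since $I(x_i;v\mid y_i)=I(x_i;v)-I(x_i;y_i)$,

$$
d_i=\mathbb E[-\log q(x_i)]-h(x_i\mid v)-h(y_i)+\tfrac P2\log(2\pi e).
$$

All terms are finite under our assumptions. Shearer's inequality [13] states that, when each coordinate is covered exactly $\omega$ times, the entropies of the pieces sum to at least $\omega$ times the joint entropy. Hence $\sum_ih(x_i\mid v)\ge\omega h(u\mid v)$ and $\sum_ih(y_i)\ge\omega h(v)$. Also, $h(u\mid v)+h(v)=h(u)+\frac N2\log(2\pi e)$. Therefore

$$
0\le\sum_id_i\le\omega N\Delta. \tag{D.1}
$$

*Proof of Theorem 3.1.* Let $z_i$ be the patch estimates in (2.4). Convexity at each pixel gives $|\hat u-u^\star|^2\le\frac1\omega\sum_i|z_i-\mathcal P_iu^\star|^2$. Parts 1 and 2 of Proposition 4.4, together with (D.1), give

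$$
\mathcal E(\hat u)\le\Gamma(\delta+\eta/P).
$$

For Gaussian components, $\Gamma=18$ and $\eta=0$. For admissible components, $\Gamma\le CL^3$ and $\eta/P=e^{-L/2}$. We choose $L=\lceil2\log(e+1/\delta)\rceil$, or let $L\to\infty$ if $\delta=0$. ∎

*Proof of Corollary 3.2.* Apply Proposition 4.4 with $x=u$ and $y=v$ to the prior $|\mathcal Q|^{-1}\sum_{q\in\mathcal Q}q^{\otimes N/P}$. It has $K'=|\mathcal Q|K^{N/P}$ components, each separable in a block-diagonal orthonormal basis. Moreover,

$$
d\le N\min_q\Delta(q)+\log|\mathcal Q| .
$$

The selected model has posterior probability at least $1/|\mathcal Q|$. Given that model, the selected labels have posterior probability at least $K^{-N/P}$. Part 1 therefore gives

$$
N\mathcal E\le\Gamma\big(d+\tfrac32\log K'+\eta\big)\le\Gamma\big(\tfrac52N\delta'+\eta\big).
$$

We conclude as above, with $n=N$. ∎

*Proof of Corollary 3.3.* Apply part 1 of Proposition 4.4 with $x=\mathcal Au$ and $y=v$ to the image of $q^{\otimes N/P}$ under $\mathcal A$. Its $K^{N/P}$ components are Gaussian or log-concave, respectively, because products and linear images preserve both properties. Data processing gives $d\le N\Delta$, and $\mathcal A\hat u=s_{k^\star}(v)$. We conclude as above, using $n\le N$. ∎

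*Proof of Theorem 5.2.* Let $\psi(t)=|t|^2/2-f(t)$, and let $\psi^*$ be its convex conjugate. By (B.1),

$$
B(z;y)=\psi^*(z)-\langle y,z\rangle+\psi(y)=\tfrac12|z-y|^2+\phi(z)-f(y).
$$

Consequently,

$$
F(a)=\sum_i\big[B(\mathcal P_ia;y_i)+f(y_i)\big].
$$

The convex function $\psi$ is finite and differentiable. It is also superlinear, because $q$ has full support. Hence $\psi^*$ is finite, strictly convex and superlinear. The patches cover the image, so $F$ is finite, strictly convex and coercive.

Since $\min F\le F(u^\star)$, part 3 of Proposition 4.4 and (D.1) give

$$
\sum_i\mathbb EB(\mathcal P_i\hat u;y_i)\le\sum_i\mathbb EB(\mathcal P_iu^\star;y_i)+\omega N\epsilon\le\omega N(\Delta+\epsilon).
$$

Now apply part 3 with $z=\mathcal P_i\hat u$ and sum over $i$:

$$
\mathcal E(\hat u)\le(\Gamma+2\Lambda)\Big(2\Delta+\epsilon+\frac{\log K+\eta}P\Big).
$$

For a GMM, $\Gamma+2\Lambda=20$ and $\eta=0$. In general we choose $L$ as before, with $\delta+\epsilon$ in place of $\delta$. ∎

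## Appendix E. Proof of Proposition 5.1

Take $\sigma=1$.

*Part 1.* The minimizer $\hat u$ is obtained by soft thresholding at $\sqrt2/\lambda$. As $\lambda\to0$,

$$
\mathbb E\hat u_j^2\le\mathbb E\big[v_j^2\mathbf 1_{\{|v_j|>\sqrt2/\lambda\}}\big]\le\tfrac1{16}\lambda^8\,\mathbb Ev_j^{10}=O(\lambda^8).
$$

By the triangle inequality in $L^2$, its MSE is at least $(\lambda-O(\lambda^4))^2=\lambda^2-O(\lambda^5)$. The Gaussian prior gives Wiener shrinkage, whose MSE is $\lambda^2/(1+\lambda^2)=\lambda^2-\lambda^4+O(\lambda^6)$.

*Part 2.* The density $q$ is maximal at $0$, and $q(0)\to\infty$ as $\epsilon\to0$. For each $r>0$, it is bounded on $\{|z|\ge r\}$ uniformly in $\epsilon$. Comparing the energies of $\hat u_\epsilon$ and of the zero image gives, for every $i$,

$$
\log q(0)-\log q(\mathcal P_i\hat u_\epsilon)\le\omega|v|^2/2 .
$$

Thus $\hat u_\epsilon\to0$ for every $v$. By Fatou's lemma, $\liminf\mathcal E(\hat u_\epsilon)\ge\frac1N\mathbb E|u^\star|^2=\lambda^4/(1+\lambda^2)$. ∎

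## Appendix F. Proof of Proposition 6.1

Take $\sigma=1$.

*Part 1.* Let the pixels be independent with law $\mathcal N(a,1)$, and let $q=\mathcal N(0,\mathrm{Id})$. Then $\Delta=a^2/2$, $\hat u_j=v_j/2$ and $u^\star_j=(v_j+a)/2$. Hence $\mathcal E=a^2/4$.

*Part 2.* Define $\lambda$ by $\alpha=\frac12\log(1+\lambda^2)$. Shannon's theorem for the Gaussian channel [17] provides $M=\lfloor e^{(\alpha-\epsilon/2)P}\rfloor$ points $c_1,\dots,c_M$ of squared norm $\lambda^2P$ that can be decoded in standard Gaussian noise with error probability tending to $0$. Let the image have law $\mu$, and let the prior be $q$, where

$$
\mu=\frac1M\sum_{m}\mathcal N(c_m,P^{-2}\mathrm{Id}),\qquad q=e^{-\epsilon P}\mu+(1-e^{-\epsilon P})\,\mathcal N(0,\lambda^2\mathrm{Id}).
$$

Then $\Delta\le\epsilon$, and $\log K\le\alpha P$ for large $P$. The added variance $P^{-2}$ changes the noise law by $o(1)$ in total variation. The optimal MSE therefore tends to $0$, and under $\mu$ the posterior probability of the true index tends to $1$ in probability.

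By the law of large numbers, $P^{-1}$ times the logarithm of the weighted noisy density at $v$ converges in probability to

$$
-\tfrac12\log(2\pi e)-\alpha-\tfrac\epsilon2\quad\text{for }e^{-\epsilon P}\mu,\qquad
-\tfrac12\log(2\pi e)-\alpha\quad\text{for the last component}.
$$

So the posterior weight of the last component tends to $1$. Both estimators then equal $\frac{\lambda^2}{1+\lambda^2}v+o(\sqrt P)$ in probability. Their squared error per pixel converges in probability to $\lambda^2/(1+\lambda^2)=1-e^{-2\alpha}$, and Fatou's lemma gives the claim.

*Part 3.* Regard $\mu$ as a single component. The same argument applies. ∎
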